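\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[margin=26mm]{geometry}
\numberwithin{equation}{section}
\newtheorem{THM}{Theorem}[section]
\newtheorem{PROP}{Proposition}[section]
\newtheorem{COR}{Corollary}[section]
\newtheorem{ASS}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{REM}{Remark}[section]
\newcommand{\vc}{\bm}
\newcommand{\ol}{\overline}
\newcommand{\ool}[1]{\overline{\overline{\bm{#1}}}}
\newcommand{\bbF}{\mathbb{F}}
\newcommand{\bbL}{\mathbb{L}}
\newcommand{\bbN}{\mathbb{N}}
\newcommand{\bbS}{\mathbb{S}}
\newcommand{\bbZ}{\mathbb{Z}}

\title{A short proof of the geometric convergence formula for the level-increment-truncation approximation of M/G/1-type Markov chains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper revisits the error in the stationary distribution of an irreducible M/G/1-type Markov chain with negative drift when its level increments are truncated at $N$. Ouchi and Masuyama found the exact asymptotics of this error at each fixed level, assuming that the $G$-matrix is aperiodic and that the integrated tails of the increments decay like $r^{-N}f(N)$, where $r>1$ and $f(N)/f(N-1)\to1$. We give a short, self-contained proof of their theorem under the same assumptions. Censoring shows that the two stationary distributions are nearly proportional on finitely many levels, and a mean drift identity gives the factor. Neither the Poisson equation of the infinite chain nor mean first passage times are needed.
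\end{abstract}

\section{Introduction}\label{sec:intro}

This paper gives a simple proof of a theorem of Ouchi and Masuyama \cite{OM-geo} on truncating the upward jumps of an M/G/1-type Markov chain. Such a truncation makes the sums in Ramaswami's recursion \cite{Rama88} finite, and the theorem describes the resulting error in the stationary distribution.

Write $\bbN=\{1,2,\dots\}$ and $\bbZ_+=\bbN\cup\{0\}$. The state space $\bbS$ is the union of the \emph{levels} $\bbL_0=\{0\}\times\{1,\dots,M_0\}$ and $\bbL_k=\{k\}\times\{1,\dots,M_1\}$, $k\in\bbN$. The second coordinate of a state is its \emph{phase}. Partitioned by levels, the transition probability matrix is
\[
\vc{P}=
\begin{pmatrix}
\vc{B}_0 & \vc{B}_1 & \vc{B}_2 & \vc{B}_3 & \cdots\\
\vc{B}_{-1} & \vc{A}_0 & \vc{A}_1 & \vc{A}_2 & \cdots\\
\vc{O} & \vc{A}_{-1} & \vc{A}_0 & \vc{A}_1 & \cdots\\
\vc{O} & \vc{O} & \vc{A}_{-1} & \vc{A}_0 & \cdots\\
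\vdots & \vdots & \vdots & \vdots & \ddots
\end{pmatrix}.
\]
We use $\vc{O}$, $\vc{I}$ and $\vc{e}$ for a zero matrix, an identity matrix and a column of ones, and we impose the usual stability condition.

\begin{ASS}\label{ass:basic}
(i) $\vc{P}$ is irreducible; (ii) $\vc{A}:=\sum_{n\ge-1}\vc{A}_n$ is stochastic and irreducible, with stationary distribution $\vc{\varpi}$; (iii) $\sum_{n\ge1}n\vc{B}_n\vc{e}$ is finite; and (iv) $\sigma:=\vc{\varpi}\ol{\vc{m}}_A<0$, where $\ol{\vc{m}}_A=\sum_{n\ge-1}n\vc{A}_n\vc{e}$.
\end{ASS}

Since $\vc{\varpi}>\vc{0}$, condition (iv) forces $\ol{\vc{m}}_A$ to be finite. Under Assumption~\ref{ass:basic} the chain is positive recurrent \cite[Chapter~XI, Proposition~3.1]{Asmu03}, so it has a unique, strictly positive stationary distribution $\vc{\pi}=(\vc{\pi}_0,\vc{\pi}_1,\dots)$.

The \emph{$G$-matrix} $\vc{G}$ has as its $(i,j)$ entry the probability that the chain, started at $(\ell+1,i)$, first enters level $\ell$ in phase $j$. This probability is the same for all $\ell\in\bbN$, and $\vc{G}$ is stochastic by recurrence. Equivalently, $\vc{G}$ is the minimal nonnegative solution of $\vc{G}=\sum_{n\ge-1}\vc{A}_n\vc{G}^{n+1}$ \cite[Chapter~2]{Neut89}. It has exactly one closed class \cite[Proposition~2.1]{Kimu10}.

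For $N\in\bbN$, the \emph{level-increment (LI) truncation} shortens every upward jump of more than $N$ levels to $N$ levels, without changing the phase in which the jump lands. Its transition matrix $\vc{P}^{(N)}$ is thus obtained from $\vc{P}$ by the replacements
\[
\vc{A}_N\mapsto\sum_{n\ge N}\vc{A}_n,\qquad
\vc{B}_N\mapsto\sum_{n\ge N}\vc{B}_n,\qquad
\vc{A}_n,\vc{B}_n\mapsto\vc{O}\quad(n>N).
\]
Let $\vc{\pi}^{(N)}=(\vc{\pi}^{(N)}_0,\vc{\pi}^{(N)}_1,\dots)$ be any stationary distribution of $\vc{P}^{(N)}$. One exists (see Remark~\ref{rem:existence}), and we never need uniqueness.

Ouchi and Masuyama determined the asymptotics of $\vc{\pi}^{(N)}_k-\vc{\pi}_k$ for fixed $k$, first under a long-tail condition on the increments \cite{OM-sub} and then under a light-tail condition with aperiodic $\vc{G}$ \cite{OM-geo}. The only proof of the second result known to us is the original one. It imports an explicit difference formula and the convergence $\vc{\pi}^{(N)}\to\vc{\pi}$ from \cite[Lemma~4.2 and Theorem~4.3]{OM-sub}. The difference formula rests in turn on three tools, set out by Masuyama, Katsumata and Kimura \cite{MKK}:
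\begin{enumerate}
\item[(a)] a solution $\vc{H}$ of the Poisson equation $(\vc{I}-\vc{P})\vc{H}=\vc{I}-\vc{e}\vc{\pi}$ on $\bbS$;
\item[(b)] a block decomposition of $\vc{H}$ in terms of expected numbers of visits before level zero is reached;
\item[(c)] a closed form for the mean first passage times to level zero, derived from Neuts's analysis of their matrix generating function \cite[Chapter~3]{Neut89}.
\end{enumerate}

Our contribution is a proof that uses neither of the two imported results and none of (a)--(c). The idea is as follows. After a long jump the chain comes down one level at a time. If $\vc{G}$ is aperiodic, the phase in which it returns to a fixed set of low levels hardly depends on the length of the jump. Hence $\vc{\pi}^{(N)}$ is nearly a multiple of $\vc{\pi}$ on those levels, and only one scalar remains unknown. That scalar is determined by the fact that a stationary chain has zero mean drift.

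The ingredients are classical. Censoring is a standard device in the study of truncations; see Zhao and Liu \cite{ZL96} and, for recent work on M/G/1-type chains, Bu and Zhao \cite{BZ26}. The closest precedent for our plan is the \emph{proportional relation} between finite- and infinite-buffer queues, as in Ishizaki and Takine \cite{IT99}, who treat a downward block of rank one. Zero mean drift is an instance of rate conservation \cite{Miya94}. The phase correction that makes the drift constant is also standard, and appears for example in \cite[Section~3]{MKK}. What we add is the observation that approximate proportionality and one exact drift identity suffice for the LI truncation.

Two sections and an appendix follow. Section~\ref{sec:main} states the theorem and a corollary, and Section~\ref{sec:concluding} comments on the scope of the method. Appendix~\ref{sec:proof} gives the complete proof of the theorem.

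\section{Main results}\label{sec:main}

Section~\ref{sec:definitions} fixes the notation and recalls the hypotheses of \cite{OM-geo}. Section~\ref{sec:theorem} states the convergence formula and draws a consequence for the total error.

\subsection{Basic definitions and assumptions}\label{sec:definitions}

For a matrix $\vc{Z}$, put $\|\vc{Z}\|=\sup_i\sum_j|Z_{i,j}|$. This norm is submultiplicative, and on row vectors it is the $\ell^1$ norm. Let $\ol{\vc{\pi}}_0=\sum_{\ell\ge1}\vc{\pi}_\ell$ and $\ol{\vc{\pi}}^{(N)}_0=\sum_{\ell\ge1}\vc{\pi}^{(N)}_\ell$. For $k\in\bbZ_+$, define
\[
\ol{\vc{A}}_k=\sum_{n>k}\vc{A}_n,\qquad
\ool{A}_k=\sum_{\ell>k}\ol{\vc{A}}_\ell=\sum_{n>k+1}(n-k-1)\vc{A}_n,
\]
and define $\ol{\vc{B}}_k$ and $\ool{B}_k$ in the same way. The first moments of the increments are finite, so $\ool{A}_k$ and $\ool{B}_k$ are finite and tend to $\vc{O}$ as $k\to\infty$.

\begin{ASS}\label{ass:aperiodic}
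The closed class of $\vc{G}$ is aperiodic, so that $\vc{G}^n$ converges as $n\to\infty$.
\end{ASS}

\begin{ASS}\label{ass:light}
We have $r:=\min(r_A,r_B)>1$, where $r_A$ and $r_B$ are the radii of convergence of $\sum_{n\ge1}z^n\vc{A}_n$ and $\sum_{n\ge1}z^n\vc{B}_n$.
\end{ASS}

\begin{ASS}\label{ass:tail}
For some nonnegative function $f$ on $\bbZ_+$ and some finite column vectors $\vc{c}_A,\vc{c}_B\ge\vc{0}$, not both zero,
\[
\lim_{N\to\infty}\frac{\ool{A}_N\vc{e}}{r^{-N}f(N)}=\vc{c}_A,\qquad
\lim_{N\to\infty}\frac{\ool{B}_N\vc{e}}{r^{-N}f(N)}=\vc{c}_B,\qquad
\lim_{N\to\infty}\frac{f(N)}{f(N-1)}=1.
\]
\end{ASS}

As in \cite{OM-geo}, these quotients presuppose that $r<\infty$ and that $f(N)>0$ for large $N$.

\subsection{The main theorem and a corollary}\label{sec:theorem}

The result that we reprove reads as follows.

\begin{THM}[{Ouchi and Masuyama \cite[Theorem~2.1]{OM-geo}}]\label{th:geo}
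Under Assumptions~\ref{ass:basic} and \ref{ass:aperiodic}--\ref{ass:tail},
\begin{equation}\label{eq:geo}
\lim_{N\to\infty}\frac{\vc{\pi}^{(N)}_k-\vc{\pi}_k}{r^{-N}f(N)}
=\frac{r(\vc{\pi}_0\vc{c}_B+\ol{\vc{\pi}}_0\vc{c}_A)}{-\sigma}\,\vc{\pi}_k>\vc{0},
\qquad k\in\bbZ_+.
\end{equation}
\end{THM}

\begin{proof}
The proof is given in Appendix~\ref{sec:proof}.
\end{proof}

The mass gained on the low levels must be lost elsewhere, which gives a lower bound on the total error.

\begin{COR}\label{cor:total}
Under the assumptions of Theorem~\ref{th:geo},
\[
\liminf_{N\to\infty}\frac{\|\vc{\pi}^{(N)}-\vc{\pi}\|}{r^{-N}f(N)}\ge2\theta,
\qquad\text{where }\theta=\frac{r(\vc{\pi}_0\vc{c}_B+\ol{\vc{\pi}}_0\vc{c}_A)}{-\sigma}>0.
\]
\end{COR}

\begin{proof}
The entries of $\vc{\pi}^{(N)}-\vc{\pi}$ sum to zero, so $\|\vc{\pi}^{(N)}-\vc{\pi}\|\ge2\sum_{k=0}^K(\vc{\pi}^{(N)}_k-\vc{\pi}_k)\vc{e}$ for every $K$. Divide by $r^{-N}f(N)$, let $N\to\infty$ using \eqref{eq:geo}, and then let $K\to\infty$.
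\end{proof}

\section{Concluding remarks}\label{sec:concluding}

Our proof reduces Theorem~\ref{th:geo} to one finite-dimensional estimate, Proposition~\ref{prop:key}, which needs only Assumption~\ref{ass:basic}. Its error bound is proportional to two quantities: the oscillation of the high powers of $\vc{G}$, and the probability that a jump is shortened. In Theorem~\ref{th:geo} the first makes the error negligible. Under the long-tail condition of \cite{OM-sub} the second does, so the same estimate also yields the main theorem of that paper (Remark~\ref{rem:long}).

The estimate is not claimed to be uniform in the level, and we do not determine the exact asymptotics of $\|\vc{\pi}^{(N)}-\vc{\pi}\|$. It is noted in \cite[Section~3]{OM-geo} that an interchange of limit and sum would give $\|\vc{\pi}^{(N)}-\vc{\pi}\|\sim\theta r^{-N}f(N)$, and the justification is left open there. Corollary~\ref{cor:total} shows that this interchange is not valid. The proof of the corollary applies equally in the long-tailed case. Thus the constant in \cite[Theorem~3.5]{OM-tv}, which in the arXiv version is stated for the $\ell^1$ norm, is too small by a factor of at least two.

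\appendix

\section{Proof of Theorem~\ref{th:geo}}\label{sec:proof}

Given $N$, define for $n>N$ the nonnegative row vectors $\vc{x}_{0,n}=\vc{\pi}^{(N)}_0\vc{B}_n$ and $\vc{x}_{\ell,n}=\vc{\pi}^{(N)}_\ell\vc{A}_n$, $\ell\in\bbN$. Put
\begin{align}
p_N&=\sum_{\ell\ge0}\sum_{n>N}\vc{x}_{\ell,n}\vc{e}
=\vc{\pi}^{(N)}_0\ol{\vc{B}}_N\vc{e}+\ol{\vc{\pi}}^{(N)}_0\ol{\vc{A}}_N\vc{e},
\label{eq:p}\\
\delta_N&=\sum_{\ell\ge0}\sum_{n>N}(n-N)\vc{x}_{\ell,n}\vc{e}
=\vc{\pi}^{(N)}_0\ool{B}_{N-1}\vc{e}+\ol{\vc{\pi}}^{(N)}_0\ool{A}_{N-1}\vc{e}.
\label{eq:delta}
\end{align}
In one stationary step of the truncated chain, $p_N$ is the probability that the jump is shortened and $\delta_N$ is the mean number of levels removed. Note that
\begin{equation}\label{eq:small}
0\le p_N\le\delta_N\le\|\ool{B}_{N-1}\|+\|\ool{A}_{N-1}\|\to0,\qquad N\to\infty.
\end{equation}
Finally, let $\gamma_m=\sup_{a,b\ge m}\|\vc{G}^a-\vc{G}^b\|$ for $m\in\bbZ_+$.

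\begin{PROP}\label{prop:key}
Under Assumption~\ref{ass:basic}, for each $K\in\bbN$ there is a finite constant $c_K$ such that
\[
\sum_{k=0}^K\left\|\vc{\pi}^{(N)}_k-\Bigl(1+\frac{\delta_N}{-\sigma}\Bigr)\vc{\pi}_k\right\|
\le c_K\,\gamma_{N-K}\,p_N
\qquad\text{for all }N\ge K.
\]
\end{PROP}

\begin{proof}
Let $\bbF=\bbL_0\cup\dots\cup\bbL_K$, and let a subscript $\bbF$ denote the restriction of a vector to this finite set. If $\vc{U}$ is a matrix or column vector whose rows in level $\ell$ form the block $\vc{U}_\ell$, the definition of $\vc{P}^{(N)}$ gives
\begin{equation}\label{eq:cut}
\vc{\pi}^{(N)}\bigl[(\vc{P}-\vc{P}^{(N)})\vc{U}\bigr]
=\sum_{\ell\ge0}\sum_{n>N}\vc{x}_{\ell,n}(\vc{U}_{\ell+n}-\vc{U}_{\ell+N}).
\end{equation}
We use this twice. Both times $\|\vc{U}_{\ell+n}-\vc{U}_{\ell+N}\|\le2(n-N)$, so the series converges absolutely.

\medskip
\noindent\emph{Step 1: Censoring.}
Let $\vc{Q}$ be the $\bbS\times\bbF$ stochastic matrix whose row $s$ is the distribution of the first state of $\bbF$ visited, time zero included, by the original chain started at $s$. The chain descends one level at a time, so the strong Markov property gives
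\begin{equation}\label{eq:Q}
\vc{Q}_\ell=(\vc{O},\dots,\vc{O},\vc{G}^{\ell-K}),\qquad\ell\ge K.
\end{equation}
The rows of $\vc{P}\vc{Q}$ indexed by $\bbF$ form the transition matrix $\vc{C}$ of the original chain observed only in $\bbF$. This matrix is stochastic and irreducible, because $\vc{P}$ is recurrent and irreducible.

The rows of $\vc{Q}-\vc{P}\vc{Q}$ indexed by $\bbF$ form $\vc{I}-\vc{C}$, and its other rows vanish by conditioning on the first step. Hence $\vc{\mu}_{\bbF}(\vc{I}-\vc{C})=\vc{\mu}(\vc{I}-\vc{P})\vc{Q}$ for every probability vector $\vc{\mu}$. Take $\vc{\mu}=\vc{\pi}$, and then $\vc{\mu}=\vc{\pi}^{(N)}=\vc{\pi}^{(N)}\vc{P}^{(N)}$. By \eqref{eq:cut} and \eqref{eq:Q},
\begin{equation}\label{eq:shape}
\vc{\pi}_{\bbF}(\vc{I}-\vc{C})=\vc{0},\qquad
\|\vc{\pi}^{(N)}_{\bbF}(\vc{I}-\vc{C})\|
=\|\vc{\pi}^{(N)}(\vc{P}-\vc{P}^{(N)})\vc{Q}\|\le\gamma_{N-K}\,p_N.
\end{equation}

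\medskip
\noindent\emph{Step 2: Mean drift.}
The finite stochastic matrix $\vc{A}$ is irreducible and $\vc{\varpi}(\ol{\vc{m}}_A-\sigma\vc{e})=0$, so $(\vc{I}-\vc{A})\vc{h}=\ol{\vc{m}}_A-\sigma\vc{e}$ has a solution $\vc{h}$. Adding a multiple of $\vc{e}$, we may take $\vc{h}\ge\vc{0}$. Define the column vector $\vc{v}=(v(s))_{s\in\bbS}$ by $\vc{v}_0=\vc{0}$ and $\vc{v}_\ell=\ell\vc{e}+\vc{h}$ for $\ell\in\bbN$. Then
\[
(\vc{P}\vc{v})_\ell=\ell\vc{e}+\ol{\vc{m}}_A+\vc{A}\vc{h}=\vc{v}_\ell+\sigma\vc{e},\qquad\ell\ge2.
\]
Thus $\vc{w}:=\vc{P}\vc{v}-\vc{v}-\sigma\vc{e}$, which is finite by Assumption~\ref{ass:basic}, vanishes outside $\bbL_0\cup\bbL_1\subset\bbF$.

Let $Y_0,Y_1$ be consecutive states of either chain in stationarity. The difference $v(Y_1)-v(Y_0)$ is integrable, because the level increment is. For each $m\in\bbN$, the variable $\min(v(Y_1),m)-\min(v(Y_0),m)$ has mean zero and absolute value at most $|v(Y_1)-v(Y_0)|$. By dominated convergence, $v(Y_1)-v(Y_0)$ has mean zero; that is,
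\[
\vc{\pi}(\vc{P}\vc{v}-\vc{v})=0,\qquad
\vc{\pi}^{(N)}(\vc{P}^{(N)}\vc{v}-\vc{v})=0.
\]
Moreover, $\vc{v}_{\ell+n}-\vc{v}_{\ell+N}=(n-N)\vc{e}$, so \eqref{eq:cut} gives $\vc{\pi}^{(N)}[(\vc{P}-\vc{P}^{(N)})\vc{v}]=\delta_N$. Therefore
\begin{equation}\label{eq:scale}
\vc{\pi}_{\bbF}\vc{w}_{\bbF}=-\sigma,\qquad
\vc{\pi}^{(N)}_{\bbF}\vc{w}_{\bbF}=-\sigma+\delta_N.
\end{equation}

\medskip
\noindent\emph{Step 3: Linear algebra.}
Let $W$ be the space of row vectors $\vc{z}$ on $\bbF$ with $\vc{z}\vc{w}_{\bbF}=0$. Since $\vc{C}$ is irreducible, the kernel of $\vc{z}\mapsto\vc{z}(\vc{I}-\vc{C})$ is spanned by $\vc{\pi}_{\bbF}$, and $\vc{\pi}_{\bbF}\notin W$ by \eqref{eq:scale}. This map is therefore injective on the finite-dimensional space $W$, so there is a constant $c_K$ with
\[
\|\vc{z}\|\le c_K\|\vc{z}(\vc{I}-\vc{C})\|,\qquad\vc{z}\in W.
\]
Neither $W$ nor $\vc{C}$ involves $N$, so neither does $c_K$. Now take $\vc{z}=\vc{\pi}^{(N)}_{\bbF}-(1+\delta_N/(-\sigma))\vc{\pi}_{\bbF}$. It lies in $W$ by \eqref{eq:scale}, and $\|\vc{z}(\vc{I}-\vc{C})\|\le\gamma_{N-K}\,p_N$ by \eqref{eq:shape}.
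\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:geo}]
Assumption~\ref{ass:aperiodic} gives $\gamma_m\to0$. Since $p_N\le\delta_N$, Proposition~\ref{prop:key} shows that, for each fixed $k\in\bbZ_+$,
\begin{equation}\label{eq:expansion}
\vc{\pi}^{(N)}_k-\vc{\pi}_k=\delta_N\Bigl(\frac{\vc{\pi}_k}{-\sigma}+o(1)\Bigr),\qquad N\to\infty.
\end{equation}
By \eqref{eq:small}, $\vc{\pi}^{(N)}\to\vc{\pi}$ entrywise. Both are probability vectors, so dominated convergence gives
\[
\|\vc{\pi}^{(N)}-\vc{\pi}\|=2\sum_{s\in\bbS}\max\bigl(\pi(s)-\pi^{(N)}(s),0\bigr)\to0
\]
(this is Scheff\'e's lemma). In particular, $\ol{\vc{\pi}}^{(N)}_0\to\ol{\vc{\pi}}_0$. From \eqref{eq:delta} and Assumption~\ref{ass:tail} we now obtain
\[
\frac{\delta_N}{r^{-N}f(N)}
=r\,\frac{f(N-1)}{f(N)}\cdot
\frac{\vc{\pi}^{(N)}_0\ool{B}_{N-1}\vc{e}+\ol{\vc{\pi}}^{(N)}_0\ool{A}_{N-1}\vc{e}}{r^{-(N-1)}f(N-1)}
\to r(\vc{\pi}_0\vc{c}_B+\ol{\vc{\pi}}_0\vc{c}_A).
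\]
Together with \eqref{eq:expansion}, this proves the limit in \eqref{eq:geo}. The limit is strictly positive because $\vc{\pi}>\vc{0}$, $\sigma<0$, and $\vc{c}_A,\vc{c}_B\ge\vc{0}$ are not both zero.
\end{proof}

\begin{REM}\label{rem:existence}
The existence of $\vc{\pi}^{(N)}$ under Assumption~\ref{ass:basic} follows from the same vectors $\vc{v}$ and $\vc{w}$. Start the truncated chain at a state $s$, and let $\vc{\mu}_T$ be the average of its distributions at times $0,\dots,T-1$. Iterating $\vc{P}^{(N)}\vc{v}\le\vc{P}\vc{v}=\vc{v}+\sigma\vc{e}+\vc{w}$ gives $0\le v(s)+T(\sigma+\vc{\mu}_T\vc{w})$. As $\vc{w}$ has finite support, an entrywise limit point $\vc{\mu}$ of $\{\vc{\mu}_T\}$ satisfies $\vc{\mu}\vc{w}\ge-\sigma>0$, so $\vc{\mu}\ne\vc{0}$. Since $\|\vc{\mu}_T\vc{P}^{(N)}-\vc{\mu}_T\|\le2/T$, Fatou's lemma gives $\vc{\mu}\vc{P}^{(N)}\le\vc{\mu}$. The two sides have the same finite mass, so they are equal, and $\vc{\mu}/(\vc{\mu}\vc{e})$ is stationary.
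\end{REM}

\begin{REM}\label{rem:long}
Keep Assumption~\ref{ass:basic}, but replace Assumptions~\ref{ass:aperiodic}--\ref{ass:tail} by $\ool{A}_N\vc{e}/\ol{F}(N)\to\vc{c}_A$ and $\ool{B}_N\vc{e}/\ol{F}(N)\to\vc{c}_B$, where $\ol{F}>0$ and $\ol{F}(N-1)/\ol{F}(N)\to1$. Since $\ol{\vc{A}}_N=\ool{A}_{N-1}-\ool{A}_N$, and likewise for $\ol{\vc{B}}_N$, equation \eqref{eq:p} gives $p_N=o(\ol{F}(N))$. Proposition~\ref{prop:key}, the bound $\gamma_m\le2$ and \eqref{eq:small} again give $\|\vc{\pi}^{(N)}-\vc{\pi}\|\to0$, and then
\[
\frac{\vc{\pi}^{(N)}_k-\vc{\pi}_k}{\ol{F}(N)}
=\frac{\delta_N}{\ol{F}(N)}\cdot\frac{\vc{\pi}_k}{-\sigma}+o(1)
\to\frac{\vc{\pi}_0\vc{c}_B+\ol{\vc{\pi}}_0\vc{c}_A}{-\sigma}\,\vc{\pi}_k,\qquad k\in\bbZ_+.
\]
This is the subgeometric formula of \cite[Theorem~5.2]{OM-sub}.
\end{REM}

\end{document}
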